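# Exactly unbiased rank tests of independence and their local power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bickel (2022) showed that the Blum–Kiefer–Rosenblatt (BKR) test, unlike Chatterjee's, has limiting power above its level in every local direction of dependence. We study the finite sample form of this property, a question going back to Hoeffding and Lehmann. For bivariate distributions with continuous margins, we show that every local power function which nowhere falls below its level is attained by nonrandomized rank tests that, for all large $n$, are strictly unbiased against *every* dependent distribution. This applies in particular to the BKR power function. Using sample splitting and randomization, we also construct a consistent estimator of Chatterjee's measure whose tests are exactly unbiased for large $n$. These tests are at least as powerful as the BKR test, up to an error that vanishes uniformly over all distributions. The required sample size does not depend on the alternative, but we do not make it explicit.

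## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be an i.i.d. sample from a distribution $F$ on $\mathbb R^2$ with continuous margins. Let $\pi(i)$ be the rank of the $Y$ paired with the $i$th smallest $X$. Chatterjee (2021) proved that

$$\hat\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^{n-1}|\pi(i+1)-\pi(i)|$$

converges a.s. to the measure $\xi(F)$ of Dette, Siburg and Stoimenov (2013). This measure is 0 exactly under the hypothesis $H$ of independence, and 1 exactly when $Y$ is a function of $X$.

As a test statistic, $\hat\xi_n$ has no power against regular alternatives at distance $n^{-1/2}$ (Shi, Drton and Han, 2022; Cao and Bickel, 2020). Bickel (2022) extended this to a class of statistics built from adjacent ranks. He contrasted them with the test of Blum, Kiefer and Rosenblatt (1961), which he proved to be asymptotically unbiased: its limiting power exceeds its level in every direction that is not a change of margins. He then joined the two kinds of statistic in one coefficient. Other power results for Chatterjee-type statistics, such as those of Auddy, Deb and Nandy (2021), Lin and Han (2023) and Azadkia and Dette (2026), also concern limits.

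Asymptotic unbiasedness stands in for a finite sample requirement, that dependence of any form should make rejection more likely. One would like a test with all of the following properties.

A) At the given $n$, its power exceeds its size at every dependent $F$.

B) It is consistent against every dependent $F$.

C) It has a local power function of our choice, for instance that of BKR.

Property A is an old difficulty. Hoeffding (1948, Appendix) proved that for every $n$ there are levels $m/n!$ at which no nonrandomized rank test is unbiased. Lehmann (1951) obtained A and B by cutting the sample into small blocks and counting those in which a certain event occurs. The probability of that event is minimized under $H$, so his test, like Chatterjee's, has no local power. For $n=4$, a critical region with property A follows from Yanagimoto (1970) and Bergsma and Dassios (2014), and Chan et al. (2020) found all such regions. Exact unbiasedness is also known in some discrete problems (Tocher, 1950; Cohen and Sackrowitz, 1975). We know of no earlier test with property A and the local power of a classical omnibus test.

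In Section 2 we show that, for large $n$, nonrandomized rank tests can have A, B and C together. The only restriction is the necessary one, that the chosen local power function is nowhere below its level.

The obstacle is that A concerns all copulas at a fixed $n$. These include singular and rapidly oscillating copulas so close to independence that any approximation error swamps the gain in power. We use two exact facts to avoid such errors. First, a rank table from which the observations on the cutting lines are removed belongs, conditionally, to a finite dimensional exponential family, whatever the copula. Second, the ranks contain ternary digits that are exactly uniform under $H$ and stochastically smaller under every alternative. These digits can replace external randomization.

In Section 3 we return to functional dependence. We construct a randomized estimator of $\xi$ whose tests have property A for large $n$ and asymptotically lose nothing to BKR, uniformly over all $F$.

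## 2. Unbiased tests of independence

### 2.1 Definitions

All distributions $F$ in this paper have continuous margins. Since $\pi$ is unchanged by the probability integral transforms, we may take the data to be a sample $(U_i,V_i)$ from the copula $C$ of $F$. Put

$$G(u,v)=C(u,v)-uv.$$

This function is 1-Lipschitz in each variable and vanishes on the boundary of the unit square. The subscript 0 refers to $H$, under which $\pi$ is uniform on the set $\mathfrak S_n$ of permutations.

A *rank test* is a function $\psi:\mathfrak S_n\to[0,1]$, and its *size* is $E_0\psi$. It is *strictly unbiased* if $E_F\psi>E_0\psi$ for every dependent $F$. A *critical region* is a set $W\subset\mathfrak S_n$, identified with its indicator. It uses neither randomization nor the order in which the data are listed.

Let $\mathcal H$ be the space of $h\in L_2([0,1]^2)$ with $\int h\,du=\int h\,dv=0$. Densities $f_n$ on the unit square have *direction* $h\in\mathcal H$ if $\sqrt n(\sqrt{f_n}-1)\to h/2$ in $L_2$. Tests $\varphi_n$ have *local power function* $\beta$ if $E_{f_n}\varphi_n\to\beta(h)$ for all such sequences.

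We use two standard facts. Write $\mathbb G_nh=n^{-1/2}\sum_i h(U_i,V_i)$. Under $H$, the finite dimensional laws of $\mathbb G_n$ converge to those of the isonormal process $\mathbb W$ on $\mathcal H$, and the log likelihood ratio of $f_n$ is

$$\mathbb G_nh-\tfrac12\|h\|^2+o_p(1) \tag{2.1}$$

(van der Vaart, 1998, Lemma 25.14). Next, let

$$\hat C_n(u,v)=\tfrac1n\#\{i:i\le nu,\ \pi(i)\le nv\},\qquad T_n(u,v)=\sqrt n\,(\hat C_n(u,v)-uv).$$

Under $H$, uniformly in $(u,v)$,

$$T_n(u,v)=\mathbb G_n\big[(1_{[0,u]}-u)\otimes(1_{[0,v]}-v)\big]+o_p(1), \tag{2.2}$$

and $T_n$ converges weakly to a continuous Gaussian process $T^*$ (Tsukahara, 2005; Bickel, 2022, Proposition 2.1). The BKR test rejects for large $\|T_n\|_2$.

Finally, $\omega(f;\delta)=\sup\{|f(x)-f(y)|:|x-y|_\infty\le\delta\}$ denotes the modulus of continuity.

### 2.2 The local power of unbiased tests

**Theorem 2.1.** *Let $\beta$ be the local power function of any sequence of tests, with $\beta(0)=\alpha\in(0,1)$. The following are equivalent.*

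*(i) $\beta(h)\ge\alpha$ for all $h\in\mathcal H$.*

*(ii) There are critical regions $W_n\subset\mathfrak S_n$ with local power function $\beta$ which are consistent against every dependent $F$ and which, for all large $n$, are strictly unbiased and have size at most $\alpha$.*

For the classical omnibus statistics, a single statistic serves at all of its levels.

**Theorem 2.2.** *Let $\|\cdot\|$ be the $L_2$ norm or the supremum norm. There are statistics $\hat S_n:\mathfrak S_n\to[0,\infty)$ such that:*

*(i) $\hat S_n-\|T_n\|\to0$ in probability under $H$, and hence under contiguous alternatives.*

*(ii) For all large $n$, every dependent $F$, and every $s$ with $0<P_0(\hat S_n\ge s)<1$,*

$$P_F(\hat S_n\ge s)>P_0(\hat S_n\ge s).$$

**Remarks.** 1) By Anderson's (1955) inequality, Theorem 2.1 applies whenever the limiting acceptance region is convex and symmetric. This covers two-sided linear rank tests, and weighted sums of squares or maxima of absolute score components, as in Bickel, Ritov and Stoker (2006).

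2) Unbiasedness imposes exact arithmetic conditions. Let $w_{ij}=\#\{\pi\in W:\pi(i)=j\}$, and let $b_i$ be the density of the $i$th uniform order statistic. The power of an unbiased $W$ has zero derivative at $\theta=0$ along every family $1+\theta h$ with $h$ bounded and centered. Hence $\sum w_{ij}b_i(u)b_j(v)$ is constant. The $b_i$ are linearly independent with constant sum, so $w_{ij}=|W|/n$ for all $i,j$. This is the cover matrix condition of Chan et al. (2020). In particular $n$ divides $|W|$, so the size cannot in general equal $\alpha$.

### 2.3 An exponential family inside the ranks

Fix $k\ge4$ and let $n$ be large. Call $j_a=\lfloor an/k\rfloor$, $1\le a<k$, the *cut ranks*. Let $u_a=U_{(j_a)}$ and $v_b=V_{(j_b)}$ be the corresponding marginal order statistics, with $u_0=v_0=0$ and $u_k=v_k=1$. An observation is a *pivot* if one of its two ranks is a cut rank.

Let $t_{ab}$ be the number of observations in the open cell $(u_{a-1},u_a)\times(v_{b-1},v_b)$, and let $p_{ab}$ be the $C$-probability of that cell. The $k\times k$ table $t$ is a function of $\pi$ and counts all observations except the pivots. Tables cut at data points have been used for testing before, for example by Heller et al. (2016).

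Write $\rho=(r,c)$ for the row and column sums of $t$, and $N$ for its total. Each margin is $n/k+O(k)$, so the number of possible $\rho$ is bounded in terms of $k$.

**Lemma 2.1.** *Under any copula, given the pivots, $\rho$ and $p$ are fixed, and the law of $t$ on the tables with margins $\rho$ is proportional to $\prod_{a,b}p_{ab}^{t_{ab}}/t_{ab}!$.*

**Proof.** Specify the label of the observation holding each of the $2(k-1)$ cut ranks, allowing one observation to hold a cut rank in each coordinate. Fix the positions of these observations. They hold the specified ranks exactly when the remaining observations fall into the vertical and horizontal strips in prescribed numbers, and those numbers depend only on the fixed positions. The remaining observations are i.i.d. Thus $t$ is a multinomial table conditioned on its margins. ∎

Under $H$ the matrix $p$ has rank one, and the conditional law is hypergeometric:

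$$P^\rho(t)=\frac{\prod_a r_a!\prod_b c_b!}{N!\prod_{a,b}t_{ab}!},\qquad \mu^\rho_{ab}:=E^\rho t_{ab}=\frac{r_ac_b}{N}. \tag{2.3}$$

Let $\mathcal E$ be the Euclidean space of $k\times k$ matrices with zero row and column sums. Put

$$Z=\frac{k}{\sqrt n}(t-\mu^\rho)\in\mathcal E,\qquad K_R=\{z\in\mathcal E:|z_{ab}|\le R\text{ for }a,b<k\}.$$

Let $\gamma_\theta$ denote expectation under the law $N(\theta,I)$ on $\mathcal E$. A test $\phi:\mathcal E\to[0,1]$ is *Gaussian unbiased of size $\alpha$* if $\gamma_\theta\phi\ge\gamma_0\phi=\alpha$ for all $\theta$.

**Lemma 2.2.** *Let $\phi_1,\dots,\phi_J$ be pointwise ordered, almost everywhere continuous, Gaussian unbiased tests with distinct sizes $\alpha_j\in(0,1)$. Put $L_n=\lceil\log^2n\rceil$. There are $\varepsilon_n\to0$ and $R_n\to\infty$ with $R_n=o(\sqrt n)$, and for all large $n$ there are tests $\psi_{nj}(t)$, ordered in the same way, such that:*

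*(i) $\psi_{nj}$ is strictly unbiased and has size at most $\alpha_j$.*

*(ii) The values of $\psi_{nj}$ are multiples of $3^{-L_n}$.*

*(iii) $|\psi_{nj}-\phi_j(Z)|\le\varepsilon_n$ if $Z\in K_{R_n}$, and $\psi_{nj}=1$ otherwise.*

The proof is in the appendix.

### 2.4 Removing the randomization

**Lemma 2.3.** *Let $n=n'+6L$, and let $\pi'$ be the rank permutation of the $n'$ observations with the smallest $X$'s. There is a rank statistic $\zeta$ with values in $\{0,3^{-L},\dots,1-3^{-L}\}$ such that:*

*(i) Under $H$, $\zeta$ is uniform and independent of those $n'$ observations.*

*(ii) If the values of a rank test $\psi$ on $\mathfrak S_{n'}$ are multiples of $3^{-L}$, then $P_F(\zeta<\psi(\pi'))\ge E_F\psi(\pi')$ for all $F$.*

*(iii) If this $\psi$ is strictly unbiased, then so is the critical region $\{\zeta<\psi(\pi')\}$, with the same size.*

**Proof.** Let $A_1,A_2\sim F_1$ and $B_1,B_2\sim F_2$ be independent real variables with continuous laws, and put $D=F_1-F_2$. Arranged in increasing order they spell a word in the letters $A,B$ with 2, 3 or 4 runs. Call the corresponding probabilities $p_2,p_3,p_4$. Integration by parts gives Lehmann's (1951) formula

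$$p_2=2\int F_1^2(1-F_2)\,dF_2+2\int F_2^2(1-F_1)\,dF_1=\frac13+2\int D^2\,dF_2 .$$

Given the word, $\operatorname{sgn}(B_1-A_1)\operatorname{sgn}(B_2-A_2)$ has mean $1$, $-1$ or $0$ according as there are 2, 3 or 4 runs. By independence its unconditional mean is $4(\int D\,dF_2)^2$. This therefore equals $p_2-p_3$, and so

$$p_4=\frac13-4\Big\{\int D^2\,dF_2-\Big(\int D\,dF_2\Big)^2\Big\}.$$

The expression in braces is a variance; it is the functional behind Watson's (1962) two-sample test. Thus $p_2\ge1/3$ and $p_4\le1/3$. The number of runs minus 2 is therefore stochastically at most a uniform digit in $\{0,1,2\}$, and it is uniform if $F_1=F_2$.

List the $6L$ observations with the largest $X$'s in increasing order of $X$, and divide them into $L$ groups of six. Read each group as a separator, a pair, a separator and a pair. Let $d_l$ be the digit formed from the $Y$'s of the two pairs in group $l$, and put $\zeta=\sum_l d_l3^{-l}$. Then (i) is clear.

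Condition on the $X$'s of the $2L$ separators. The $n'$ lower observations and the $2L$ pairs are then, as unordered samples, independent i.i.d. samples from $F$ restricted to the corresponding vertical strips. So the digits are conditionally independent of each other and of $\pi'$. It follows that $\zeta$ is conditionally stochastically at most uniform on its range, which proves (ii).

Given $U_{(n'+1)}=x$, the lower observations are a sample from $C(\cdot\mid U<x)$. This law has continuous margins, so the conditional mean of $\psi(\pi')$ is at least the size of $\psi$. If $C$ is dependent, then so is $C(\cdot\mid U<x)$ for all $x$ near 1, because a limit of product laws is a product law. Such $x$ have positive probability. With (i) and (ii), this proves (iii). ∎

From now on take $L=L_n$, and let $Z_n$ be the standardized table computed from $\pi'$. For $z\in\mathcal E$, let $\mathcal Iz$ be the function on the unit square which equals $k^{-1}\sum_{i\le a,\,j\le b}z_{ij}$ at $(a/k,b/k)$ and is bilinear on each grid cell.

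Deleting the pivots and the $6L_n$ reserved observations changes ranks and counts by $O(L_n)$. Hence, for fixed $k$, we have $\mathcal IZ_n=T_n+O(L_n/\sqrt n)$ at the grid points, uniformly over permutations. Consequently

$$\|\mathcal IZ_n-T_n\|_\infty\le\omega(T_n;1/k)+o(1). \tag{2.4}$$

With $I_a=((a-1)/k,a/k]$, (2.2) also gives, under $H$,

$$(Z_n)_{ab}=\mathbb G_ne_{ab}+o_p(1),\qquad e_{ab}=k\,(1_{I_a}-1/k)\otimes(1_{I_b}-1/k). \tag{2.5}$$

**Proposition 2.1.** *Fix $k$ and tests $\phi_j$ as in Lemma 2.2. For all large $n$ there are critical regions $W_{nj}$, nested in the order of the $\phi_j$, such that:*

*(a) $W_{nj}$ is strictly unbiased and has size at most $\alpha_j$.*

*(b) $P_F(W_{nj})\ge E_F\phi_j(Z_n)-o(1)$, uniformly in $F$.*

*(c) Under $H$, $P_0(W_{nj}\mid\mathcal F_n)-\phi_j(Z_n)\to0$ in probability, where $\mathcal F_n$ is generated by the $n'$ lower observations.*

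*(d) $W_{nj}$ contains every permutation with $\sup|\hat C_n(u,v)-uv|>3/k$.*

**Proof.** Take $W_{nj}=\{\zeta<\psi_{n'j}(\pi')\}$. Parts (a), (b) and (c) follow from Lemmas 2.2 and 2.3, since $Z_n$ is tight under $H$.

Outside $W_{nj}$ we have $\psi_{n'j}<1$, so $|Z_n|=o(\sqrt n)$. Then $\hat C_n(u,v)-uv=o(1)$ on the grid. By monotonicity, its absolute value is at most $2/k+o(1)$ everywhere. ∎

### 2.5 Proofs of the theorems

**Proof of Theorem 2.1.** That (ii) implies (i) is immediate. Assume (i), and let $\varphi_n$ have local power function $\beta$.

Under $H$, pass to a subsequence along which $\varphi_n$ converges in law jointly with the coordinates of $\mathbb G_n$ in an orthonormal basis of $\mathcal H$. Let $\phi$ be the conditional mean of the limit of $\varphi_n$ given $\mathbb W$. By (2.1) and Le Cam's third lemma,

$$\beta(h)=E\big[\phi\,e^{\mathbb W(h)-\|h\|^2/2}\big]. \tag{2.6}$$

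The matrix $Z^{(k)}=(\mathbb W(e_{ab}))$ is standard normal on $\mathcal E$. Define $\phi_k$ by $\phi_k(Z^{(k)})=E[\phi\mid Z^{(k)}]$. Then (2.6) gives $\gamma_\theta\phi_k=\beta(\sum\theta_{ab}e_{ab})$, so $\phi_k$ is Gaussian unbiased of size $\alpha$. Along powers of 2, martingale convergence gives $\phi_k(Z^{(k)})\to\phi$ in $L_1$.

We may take $\phi_k$ continuous. Indeed, for $0<\lambda<1$ and standard normal $Z'$, the test $z\mapsto E\phi_k(\lambda z+\sqrt{1-\lambda^2}Z')$ is continuous. Its power at $\theta$ is $\gamma_{\lambda\theta}\phi_k$, and it tends to $\phi_k$ in $L_1$ as $\lambda\uparrow1$.

Let $W_n^{(k)}$ be the regions that Proposition 2.1 assigns to $\phi_k$. For bounded $h$, $\mathbb G_nh$ is within $O(L_n/\sqrt n)$ of an $\mathcal F_n$-measurable variable. By (c) and (2.5), under $H$,

$$(1_{W_n^{(k)}},\mathbb G_nh)\xrightarrow{d}(B,\mathbb W(h)),\qquad P(B=1\mid\mathbb W)=\phi_k(Z^{(k)}).$$

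This extends to all $h\in\mathcal H$ by $L_2$ approximation. So $W_n^{(k)}$ has a local power function $\beta_k$, given by (2.6) with $\phi_k(Z^{(k)})$ in place of $\phi$. Moreover $\beta_k\to\beta$ pointwise.

Choose one sequence of alternatives for each $h$ in a countable dense subset of $\mathcal H$. Let $k=k_n\to\infty$ so slowly that (a) and (d) hold for $W_n=W_n^{(k_n)}$ and the power tends to $\beta(h)$ along each chosen sequence.

For any two sequences $f_n,f_n'$ with directions $h,h'$, the total variation distance between the sample laws is at most $\sqrt n\|\sqrt{f_n}-\sqrt{f_n'}\|_2$, which tends to $\|h-h'\|/2$. Hence $W_n$ has local power function $\beta$. Consistency follows from (d), because $\hat C_n\to C$ uniformly a.s. ∎

**Proof of Theorem 2.2.** Fix $m$ and $k$. Since $z\mapsto\|\mathcal Iz\|$ is a norm on $\mathcal E$, the tests

$$\phi_j(z)=1\{\|\mathcal Iz\|>j/m\},\qquad 1\le j\le m^2,$$

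are ordered, a.e. continuous and of distinct sizes in $(0,1)$. They are Gaussian unbiased by Anderson's inequality. With the regions of Proposition 2.1, put

$$\hat S_n=\frac1m\sum_{j=1}^{m^2}1_{W_{nj}}. \tag{2.7}$$

Every nontrivial upper level set of $\hat S_n$ is one of the $W_{nj}$, which gives (ii).

By (c), under $H$, with probability tending to 1 we have $1_{W_{nj}}=\phi_j(Z_n)$ for all $j$. On that event $\hat S_n$ is within $1/m$ of $\min(m,\|\mathcal IZ_n\|)$. Let $m,k\to\infty$ slowly. Then (i) follows from (2.4) and the weak convergence of $T_n$. ∎

## 3. Functional dependence and a combined coefficient

Bickel (2022, Section 4) sought a coefficient that identifies both independence and functional dependence and has good local power. We add finite sample unbiasedness, and we compare powers over all distributions rather than only local ones. The construction uses sample splitting and auxiliary coins.

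**Theorem 3.1.** *There are randomized rank statistics $\hat D_n\in[0,1]$ with the following properties, where $F$ ranges over distributions with continuous margins.*

*(i) $\hat D_n\to\xi(F)$ in probability for every $F$.*

*(ii) For all large $n$ and every $F$, $\hat D_n$ is stochastically at least as large under $F$ as under $H$.*

*(iii) For each $\alpha\in(0,1)$, the size $\alpha$ test $\varphi_n^D$ that rejects for large $\hat D_n$ is strictly unbiased for all large $n$. If $\varphi_n^{BKR}$ is the size $\alpha$ BKR test, then*

$$\liminf_{n\to\infty}\ \inf_F\ \big(E_F\varphi_n^D-E_F\varphi_n^{BKR}\big)\ge0 .$$

### 3.1 Two tools

Let $A$ be a rank event with null probability $q\le1/2$, and observe it on two disjoint subsamples of equal size. Put $B=1$ if it occurs twice and $B=0$ if it occurs once. If it does not occur, put $B=1$ with probability $q/(1-q)$. Then

$$P_F(B=1)=q+\frac{(P_F(A)-q)^2}{1-q}\ \ge\ \max\{q,\,P_F(A)^2\}. \tag{3.1}$$

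This is the classical unbiased two-sided binomial test with two trials. We call $B$ the *unbiased bit* of $A$.

Next, let $\hat F_n$ be the empirical distribution function of the $(U_i,V_i)$. Let $\hat Q(u,v)=(U_{(\lfloor nu\rfloor)},V_{(\lfloor nv\rfloor)})$, with $U_{(0)}=V_{(0)}=0$. Since $\hat C_n=\hat F_n\circ\hat Q$,

$$T_n=\tilde T_n+\sqrt n\,G\circ\hat Q,\qquad \tilde T_n=\sqrt n(\hat F_n-C)\circ\hat Q+\sqrt n(\hat Q_1\hat Q_2-uv). \tag{3.2}$$

Each marginal sample is uniform. So, uniformly in $C$, $\hat Q$ tends to the identity in probability, and its range is $o_p(n^{-1/2})$-dense in the square.

Quadrants form a Donsker class uniformly in the underlying law (van der Vaart and Wellner, 1996, Section 2.8). Their squared $L_2(C)$ distances are at most $|u-u'|+|v-v'|$. Together with the usual expansion of the uniform quantile process, this gives

$$\lim_{\delta\to0}\limsup_n\sup_C P_C\big(\omega(\tilde T_n;\delta)>x\big)=0\quad\text{for all }x>0, \tag{3.3}$$

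$$\tilde T_n\xrightarrow{d}T^*\quad\text{under any copulas }C_n\text{ with }\|G_n\|_\infty\to0. \tag{3.4}$$

### 3.2 Proof of Theorem 3.1

*Construction.* Fix $m\ge4$. By (3.3), choose $k\ge m$ such that for all large $n$,

$$\sup_CP_C\big(\omega(\tilde T_n;3/k)>m^{-3}\big)\le1/m. \tag{3.5}$$

Set aside $2(m+1)$ subsamples of size $b=\lfloor n/m^3\rfloor$. Use them to form independent unbiased bits $B_0,\dots,B_m$ of the events

$$A_0=\{\omega(T_b;3/k)>m^{-3}\},\qquad A_l=\{\hat\xi_b>l/m\},\quad 1\le l\le m.$$

For large $n$ the null probability of $A_0$ is at most $1/m$, and those of the other events tend to 0. On the remaining $n_1$ observations, compute the statistic $\hat S$ of (2.7) for the $L_2$ norm, with this $m$ and $k$. Put

$$M_n=\hat S+m\sum_{l=0}^mB_l,\qquad \hat D_n=\frac{M_n}{m(m+2)}.$$

*Estimates for fixed $m$.* In this step all $o(1)$ terms are uniform in $C$. Call $C$ *rough* if $\sqrt b\,\omega(G;2/k)>3m^{-3}$.

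Suppose $C$ is rough. Since $G$ is Lipschitz, the properties of $\hat Q$ show that $\omega(\sqrt b\,G\circ\hat Q;3/k)>2m^{-3}$ with probability $1-o(1)$. By (3.2) and (3.5), $P_C(A_0)\ge1-1/m-o(1)$. By (3.1),

$$P_C(B_0=1)\ge1-2/m-o(1). \tag{3.6}$$

Suppose $C$ is not rough. Then $\sqrt n\,\omega(G;2/k)\le4m^{-3/2}$ for large $n$. In particular $\|G\|_\infty=o(1)$, since $G$ vanishes on the boundary. By (2.4), (3.2) and (3.5), with probability at least $1-1/m-o(1)$,

$$\|T_n-\tilde T_n-\sqrt n\,G\|_\infty\le4m^{-3/2},\qquad \|\mathcal IZ_{n_1}-\tilde T_{n_1}-\sqrt{n_1}\,G\|_\infty\le10m^{-3/2}. \tag{3.7}$$

Now let $m=m_n\to\infty$ so slowly that:

- $b\to\infty$;
- the estimates above, and Proposition 2.1 for all $m^2$ regions together, remain valid with errors tending to 0;
- $\sum_lP_0(A_l)\to0$.

Then $n_1/n\to1$. Under $H$, all bits vanish with probability tending to 1, and $M_n\xrightarrow{d}\|T^*\|_2$ as in the proof of Theorem 2.2.

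*Parts (i) and (ii).* Fix $F$ and $\eta>0$. Chatterjee's theorem and (3.1) give $P_F(B_l=1\{l/m<\xi(F)\})\to1$, uniformly over $l\ge1$ with $|l/m-\xi(F)|>\eta$. Hence $E_F|\hat D_n-\xi(F)|\to0$.

The statistic $M_n$ is a sum of independent terms, each stochastically at least as large under $F$ as under $H$. This proves (ii).

*Part (iii).* The law of $\|T^*\|_2$ is continuous with support $[0,\infty)$. So the critical values of both $M_n$ and $\|T_n\|_2$ tend to its upper $\alpha$ point $y$.

Under a dependent $F$, replacing the laws of the bits by their null laws can only lower the power of $\varphi_n^D$. Replacing the law of $\hat S$ by its null law then lowers it strictly. Indeed, all bits vanish with positive probability, and on that event the test is, for large $n$, a convex combination of the regions in (2.7). This proves strict unbiasedness.

For the comparison of powers, take any sequence of copulas $C_n$. By passing to subsequences, we may assume that all are rough or that none is. In the first case, (3.6) gives $M_n\ge m$ with probability tending to 1, so the power of $\varphi_n^D$ tends to 1.

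In the second case put $g_n=\sqrt n\,G_n$ and $\lambda_n=\sqrt{n_1/n}\to1$. By (3.7),

$$\|T_n\|_2=\|\tilde T_n+g_n\|_2+o_p(1),\qquad \|\mathcal IZ_{n_1}\|_2=\|\tilde T_{n_1}+\lambda_ng_n\|_2+o_p(1).$$

The maps $x\mapsto\|x+g\|_2$ are all 1-Lipschitz. Moreover, conditioning on all but one Karhunen–Loève coordinate of $T^*$ shows that $\|T^*+g\|_2^2$ falls in any interval of length $\delta$ with probability $O(\sqrt\delta)$, uniformly in $g$. Hence, by (3.4), for every $y_n\to y$ both $P(\|T_n\|_2>y_n)$ and $P(\|\mathcal IZ_{n_1}\|_2>y_n)$ equal

$$P(\|T^*+g_n\|_2>y)+o(1). \tag{3.8}$$

The factor $\lambda_n$ is harmless. It has a vanishing effect along subsequences where $\|g_n\|_2$ is bounded, and all these probabilities tend to 1 where $\|g_n\|_2\to\infty$.

Thus (3.8) is the BKR power. Let $j/m$ be the least multiple of $1/m$ strictly above the critical value of $M_n$. The test $\varphi_n^D$ rejects on $W_{n_1j}$. By Proposition 2.1(b), its power is at least $P(\|\mathcal IZ_{n_1}\|_2>j/m)-o(1)$, which is again (3.8). ∎

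### 3.3 Discussion

1) Formula (3.1) alone turns any rank test of size at most $1/2$ into a randomized unbiased test. Its power tends to 1 wherever that of the original test does at half the sample size. Detection rates are therefore easy to preserve. The content of our theorems is that the power itself can be preserved, and that for local power no randomization is needed.

2) Our limiting arguments give no numerical value for the required $n$. Also, $\hat D_n$ is not intended as an efficient estimator of $\xi$.

3) We do not know whether a nonrandomized region can achieve the uniform comparison in Theorem 3.1(iii). Nor do we know whether some unbiased test satisfies that comparison with Chatterjee's test in place of BKR.

## Appendix A. Proof of Lemma 2.2

It suffices to prove the following. For each small $\varepsilon>0$, each sufficiently large $R$, and all sufficiently large $n$, the conclusions hold with $3\varepsilon$ and $R$ in place of $\varepsilon_n$ and $R_n$. A diagonal choice then gives the lemma. We treat one test $\phi$ of size $\alpha$ and check the ordering at the end. Put $d=(k-1)^2=\dim\mathcal E$.

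**Step 1: the exponential family.** For $\theta\in\mathcal E$, define $P^\rho_\theta$ by $dP^\rho_\theta\propto e^{\langle\theta,Z\rangle}dP^\rho$. If all $p_{ab}>0$, the law in Lemma 2.1 is $P_\theta^\rho$, where $\theta$ is $\sqrt n/k$ times the orthogonal projection of $(\log p_{ab})$ on $\mathcal E$.

Under $P^\rho$ we have $E^\rho Z=0$, and Stirling's formula in (2.3) gives the classical limit $Z\xrightarrow{d}N(0,I)$. Each $t_{ab}$ is hypergeometric, so $E^\rho e^{s(t_{ab}-\mu^\rho_{ab})}\le e^{ns^2/8}$ (Hoeffding, 1963). Thus every exponential moment of $|Z|$ is bounded in $n$. This has two consequences, both uniform over the boundedly many $\rho$.

- For bounded a.e. continuous $f$, the function $\theta\mapsto E^\rho_\theta f(Z)$ converges to $\gamma_\theta f$, together with its first two derivatives, uniformly on compact sets.
- For any function $e$ of the table, the Hessian of $E^\rho_\theta e$ on $|\theta|\le1$ is bounded by $\sup|e|$ times a constant depending only on $k$.

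**Step 2: a strict margin in the limit.** Let $g(z)=2^{-d/2}-e^{-|z|^2/2}$. Then $|g|\le1$ and $\gamma_\theta g=2^{-d/2}(1-e^{-|\theta|^2/4})$. For $\varepsilon\le\frac12\min(\alpha,1-\alpha)$, put

$$f=(1-\varepsilon)\phi+\varepsilon\alpha+\varepsilon^2g.$$

Then $\varepsilon^2\le f\le1-\varepsilon^2$ and $\gamma_0f=\alpha$. For some $c_0\in(0,(1-\alpha)/2)$,

$$\gamma_\theta f\ge\alpha+2c_0\min(1,|\theta|^2). \tag{A.1}$$

In particular the gradient at 0 vanishes, that is, $\gamma_0(zf)=0$.

For $R\ge1$, let $f_R=f$ on $K_R$ and $f_R=1$ elsewhere. The function $\gamma_\theta(f_R-f)$ is nonnegative. As $R\to\infty$ it tends to 0, with its first two derivatives, uniformly on $|\theta|\le1$.

**Step 3: exact side conditions.** For each $\rho$, choose $a_0\in\mathbb R$ and $a\in\mathcal E$ so that

$$\tilde\psi=f_R(Z)+(a_0+\langle a,Z\rangle)1\{|Z|\le1\}$$

satisfies $E^\rho\tilde\psi=\alpha-1/n$ and $E^\rho[\tilde\psi Z]=0$.

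The matrix of this linear system converges to the Gaussian Gram matrix of $(1,z)$ on the unit ball, which is invertible. The right side converges to $-\gamma_0[(f_R-f)(1,z)]$. So for large $n$ there is a solution, and $\limsup_n(|a_0|+|a|)\to0$ as $R\to\infty$.

**Step 4: rounding without losing the side conditions.** A table with margins $\rho$ is determined by its $d$ upper left entries. In these coordinates, for large $n$, the tables with margins $\rho$ and $Z\in K_R$ are exactly the integer points of a box $\Gamma_\rho$.

Let $\Gamma$ be the disjoint union of the $\Gamma_\rho$. Let $\mathcal N$ be the linear space of vectors $x\in\mathbb R^\Gamma$ for which there is one number $s$ with

$$\sum_{t\in\Gamma_\rho}P^\rho(t)\,x(t)\,(1,t)=s\,(1,\mu^\rho)\quad\text{for all }\rho. \tag{A.2}$$

The function $1-\tilde\psi$ vanishes off $\Gamma$ and belongs to $\mathcal N$.

We claim that $\mathcal N$ is spanned by integer vectors with entries bounded by $n^\kappa$, where $\kappa$ depends only on $k$. Put $y(t)=P^\rho(t)x(t)$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

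The solutions with $s=0$ are those $y$ which annihilate the affine functions on each box. A function on a box is affine exactly when all its second differences vanish. So these solutions are spanned by the vectors

$$y=\delta_{t+\mathbf e_i+\mathbf e_j}-\delta_{t+\mathbf e_i}-\delta_{t+\mathbf e_j}+\delta_t$$

supported in a single box, with $i=j$ allowed.

We need one more vector, a solution with $s=1$. Let $t^0$ have all $d$ coordinates equal to $\lfloor n/k^2\rfloor$. On every $\Gamma_\rho$ simultaneously, take

$$y=\delta_{t^0}+\sum_{i=1}^d(\mu_i^\rho-t^0_i)(\delta_{t^0+\mathbf e_i}-\delta_{t^0}).$$

Each of these spanning vectors has boundedly many nonzero entries. Those entries are rationals with numerators and denominators bounded by a fixed power of $n$. Any two tables in the support of one vector differ by bounded amounts in all entries and margins. By (2.3), the ratio of their probabilities is a quotient of two products of boundedly many positive integers, each at most $n$. So the corresponding $x=y/P^\rho$ has a nonzero multiple of the required kind. This proves the claim.

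Select a basis of $\mathcal N$ from these integer vectors. It has at most $|\Gamma|\le n^{k^2}$ elements. Expand $1-\tilde\psi$ in this basis and round each coefficient to the nearest multiple of $3^{-L_n}$. Call the result $1-\psi$, with $\psi=1$ off $\Gamma$. Then $\psi$ satisfies (ii), and

$$\sup|\psi-\tilde\psi|\le n^{k^2+\kappa}3^{-L_n}=o(1/n).$$

By (A.2), for large $n$ there is one number $\alpha_n\le\alpha$ such that

$$E^\rho\psi=\alpha_n,\qquad E^\rho[\psi Z]=0\qquad\text{for all }\rho. \tag{A.3}$$

Taking $R$ large and then $n$ large makes $\sup|\psi-f_R(Z)|$ as small as we please. In particular $0\le\psi\le1$, and (iii) holds with error $3\varepsilon$.

**Step 5: unbiasedness in the exponential family.** We show that, for $R$ large and then $n$ large,

$$E^\rho_\theta\psi\ge\alpha_n+c_0\min(1,|\theta|^2)\qquad\text{for all }\theta\in\mathcal E\text{ and all }\rho. \tag{A.4}$$

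On $|\theta|\le1$, consider the difference $(E^\rho_\theta\psi-\alpha_n)-(\gamma_\theta f-\alpha)$. By (A.3), it vanishes at 0 together with its gradient. By Steps 1, 2 and 4, its Hessian has norm at most $c_0$ once $R$ and then $n$ are large. Taylor's formula and (A.1) give (A.4) on this ball. Fix such an $R$, large enough that also $\sup|\psi-f_R(Z)|\le c_0/2$ for large $n$.

For large $\theta$, choose $R'$ with $K_R\subset\{|z|\le R'\}$. Convergence to a normal law is uniform over half-spaces. So there is $q_0>0$ such that, for large $n$, $P^\rho(\langle e,Z\rangle\ge R'+1)\ge q_0$ for all unit vectors $e$. Therefore

$$1-E^\rho_\theta\psi\le P_\theta^\rho(|Z|\le R')\le\frac{e^{R'|\theta|}}{E^\rho e^{\langle\theta,Z\rangle}}\le\frac{e^{-|\theta|}}{q_0}.$$

This gives (A.4) for $|\theta|\ge M$, with $M$ independent of $n$.

Finally, uniformly on $1\le|\theta|\le M$ and for large $n$,

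$$E^\rho_\theta\psi\ge\gamma_\theta f_R-c_0/2-o(1)\ge\gamma_\theta f-c_0\ge\alpha_n+c_0 .$$

This completes the proof of (A.4).

**Step 6: arbitrary copulas.** For a probability table $p$, put

$$\Delta(p)=\max_{a,b<k}\Big|\sum_{i\le a<i'}\ \sum_{j\le b<j'}(p_{ij}p_{i'j'}-p_{ij'}p_{i'j})\Big| .$$

The sum is the determinant of the table collapsed to $2\times2$. For the cell probabilities of Lemma 2.1, it equals $G(u_a,v_b)$.

Suppose first that all entries of $p$ are positive. Each log cross ratio is at most $4k|\theta|/\sqrt n$ in absolute value. The inequality $|x-y|\le(x+y)|\log(x/y)|$ then gives $\Delta(p)\le4k|\theta|/\sqrt n$. Also $\Delta(p)\le1$. So for $n\ge16k^2$, (A.4) shows that the conditional power is at least $\alpha_n+c_0\Delta(p)^2$.

This bound extends by continuity to tables $p$ with zero entries, because the normalizing constant in Lemma 2.1 is a.s. positive. Hence, for every copula,

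$$E_C\psi\ge\alpha_n+c_0\,E_C\max_{a,b}G(u_a,v_b)^2, \tag{A.5}$$

while $E_0\psi=\alpha_n$ by (A.3).

If $C$ is dependent, then $G$ has no zero on some open rectangle $I\times I'$. Any $\ell=\lceil n/k\rceil+1$ consecutive ranks include a cut rank, and $2\ell\le n$ for large $n$. With probability $|I|^\ell|I'|^\ell>0$, the first $\ell$ observations have $U\in I$ and the next $\ell$ have $V\in I'$. On that event some $(u_a,v_b)$ lies in $I\times I'$. The last term of (A.5) is therefore positive, which proves (i).

**Step 7: ordering.** Use the same $\varepsilon$ and $R$ for all the tests. If $\phi_i\le\phi_j$ with $\alpha_i<\alpha_j$, the corresponding functions $f$ differ everywhere by at least $\varepsilon(\alpha_j-\alpha_i)$. The changes in Steps 3 and 4 can be made smaller than half of every such gap. Outside $K_R$ all the tests equal 1. So the order is preserved. ∎
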